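\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\U}{\mathcal U}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\GMax}{\mathrm{GMax}}
\newcommand{\Ds}{\Delta^{\star}}
\newcommand{\Limp}{\mathcal L_{\mathrm{imp}}}
\newcommand{\Leq}{\mathcal L_{\mathrm{eq}}}
\newcommand{\F}{\mathrm F}

\title{Which merging postulates can be kept\\ in a fragment of propositional logic?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A refinement modifies a merging operator so that its results stay in a given fragment of propositional logic. For operators that aggregate a counting distance by $\Sigma$ or $\GMax$, Creignou, Papini, R\"ummele and Woltran showed that fair refinements violate (IC5) and (IC7) in the Horn fragment, and asked whether the same happens in Krom. We show that Krom has a fair refinement satisfying (IC7), whereas over large alphabets no Horn or Krom refinement satisfies both (IC4) and (IC5). More generally, for these operators and sufficiently large alphabets, we determine which combinations of fairness and IC postulates a refinement can satisfy. The classification covers every characterizable fragment for the Hamming and drastic distances. For arbitrary counting distances it is complete apart from two combinations, for some sum operators, in two small fragments.
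\end{abstract}

\section{Introduction}

A merging operator turns the possibly conflicting beliefs of several agents into one belief base that respects an integrity constraint. The usual standard for such operators is the list of postulates (IC0)--(IC8) of Konieczny and Pino P\'erez \cite{KP}. The familiar distance-based operators meet this standard \cite{KLM}, but they do not respect the language of their input. For instance, merging the Horn bases $a$ and $b$ under the Horn constraint $\neg a\lor\neg b$ gives $a\oplus b$, which has no Horn equivalent.

Two remedies have been studied. One is to design new operators: Haret, R\"ummele and Woltran \cite{HRW} give a representation theorem for Horn merging and a Horn operator satisfying all the postulates. The other is to keep a familiar operator and repair only those results that leave the fragment. Such \emph{refinements} were introduced for revision \cite{CPPW}, carried over to merging by Creignou, Papini, R\"ummele and Woltran \cite{CPRW}, and later applied to update \cite{CKP}.

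Our starting point is \cite{CPRW}.\footnote{Statement numbers and comparisons refer to the arXiv version. We have not had access to the text of the 2016 journal version.} There, all refinements are shown to keep (IC0)--(IC3). The \emph{fair} ones keep (IC4), and another refinement keeps (IC5) and (IC7). The strongest negative results concern the operators $\Delta^{d,\Sigma}$ and $\Delta^{d,\GMax}$, with $d$ a counting distance. Fairness excludes (IC5) and (IC7) in Horn (Proposition~12), and (IC6) and (IC8) are always lost in Horn and in Krom (Proposition~13). Whether Proposition~12 extends to Krom is posed as an open question. These results also do not say whether (IC4) itself, which is weaker than fairness, can be combined with (IC5) or (IC7).

We treat these questions for the same operators, for all refinements and for all characterizable fragments. The positive results below hold over every finite alphabet. The negative ones need an alphabet that is large enough for the operator.
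\begin{itemize}
\item We answer the open question. In Krom, fairness is compatible with (IC7) but not with (IC5). The same holds in the affine fragment.
\item We show that (IC4) already excludes (IC5) in every proper characterizable fragment other than $\Limp$ (literals and implications) and $\Leq$ (literals and equivalences).
\item We determine exactly when (IC4) and (IC7) are compatible. In Horn they are for the Hamming distance, and they are not for the drastic distance.
\item We extend the loss of (IC6) and (IC8) to all proper characterizable fragments. The only exception is the sum of Hamming distances on $\Limp$, which needs no repair.
\end{itemize}
Theorem~\ref{thm:main} collects these results into a list of the maximal combinations that can be achieved, and specifies the one case that remains partly open.

\section{Preliminaries}

\paragraph{Propositional Logic.}
Interpretations are subsets of a finite alphabet $\U$, and $ab$ abbreviates $\{a,b\}$. Formulas and bases are identified with their sets of models. We write $h$ for the Hamming distance and put $h(w,K)=\min_{v\in K}h(w,v)$. Two interpretations are \emph{adjacent} if their Hamming distance is $1$. The interval $[x,y]=\{w: x\cap y\subseteq w\subseteq x\cup y\}$ consists of the $w$ with $h(x,w)+h(w,y)=h(x,y)$. A \emph{sublattice} is a set of interpretations closed under $\cap$ and $\cup$. A \emph{cube} is a set
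\[
\Big\{x\cup\bigcup_{i\in I}A_i : I\subseteq\{1,\dots,r\}\Big\}
\]
with $x,A_1,\dots,A_r$ pairwise disjoint. Intervals and pairs $\{x,y\}$ with $x\subseteq y$ are cubes.

\paragraph{Characterizable Fragments.}
Let $\beta$ be a symmetric Boolean function with $\beta(x,\dots,x)=x$. A set of interpretations is \emph{closed} if it is closed under coordinatewise application of $\beta$, and $\Cl(M)$ is the least closed superset of $M$. A \emph{characterizable fragment} is a set of formulas, closed under conjunction, that defines exactly the closed sets of some such $\beta$. The unary $\beta$ gives full propositional logic. In all other cases we call the fragment \emph{proper}. From now on all fragments are proper and characterizable.

Cubes are closed in every fragment. By Post's classification \cite{Post} (see \cite{CKZ} for the defining clauses), every fragment has one of three types.
\begin{itemize}
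\item \emph{Pair type.} These are Krom (closure under ternary majority), affine (closure under $x\oplus y\oplus z$) and width-two affine (closure under both). Sets with at most two elements are closed, and flipping an atom maps closed sets to closed sets.
\item \emph{Lattice type.} These are $\Limp$ and $\Leq$. The former consists of conjunctions of literals and implications $a\to b$, and its closed sets are the sublattices. The latter consists of conjunctions of literals and equivalences $a\leftrightarrow b$, and its nonempty closed sets are the cubes.
\item \emph{Horn type.} All closed sets are closed under $\cap$ and all clauses $\neg a\lor\neg b$ are expressible, or dually with $\cup$ and $a\lor b$. The Horn fragment is an example.
\end{itemize}
Complementing all interpretations preserves $h$, so for Horn type we need only consider closure under $\cap$. A \emph{constraint} is a closed set. A \emph{profile} is a nonempty finite multiset of nonempty closed sets, its \emph{bases}. We write $\sqcup$ for multiset union and $E\sqcup K$ for $E\sqcup\{K\}$.

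\paragraph{Merging Operators.}
A \emph{counting distance} has the form $d(v,w)=g(h(v,w))$, where $g\colon\mathbb N\to\mathbb R$ is nondecreasing and $0=g(0)<g(1)$. The Hamming distance has $g(t)=t$, and the drastic distance has $g(t)=1$ for $t>0$. The operator $\Delta^{d,\Sigma}$ selects the models of the constraint with the least sum of distances to the bases. The operator $\Delta^{d,\GMax}$ sorts these distances decreasingly and minimizes lexicographically. \emph{Throughout, $\Delta$ is one of these operators.}

Both kinds can be written as sums in an ordered abelian group. For $\Sigma$ put $\gamma=g$. For $\GMax$ take the free abelian group on symbols $\langle r\rangle$, $r>0$, in which an element is positive if the largest symbol occurring in it has a positive coefficient. Put $\gamma(0)=0$ and $\gamma(t)=\langle g(t)\rangle$ for $t>0$. In both cases $\gamma$ is nondecreasing, $\gamma(1)>0$, and $\Delta_\mu(E)$ is the set of minimizers in $\mu$ of the \emph{cost}
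\[
c_E(w)=\sum_{K\in E}\gamma(h(w,K)).
\]
We say that $E$ \emph{induces} a function $\varphi$ on a set $C$ if $c_E-\varphi$ is constant on $C$.

\begin{definition}
The operator $\Delta$ is
\begin{itemize}
\item \emph{superadditive} if $\gamma(i+j)\ge\gamma(i)+\gamma(j)$ for all $i,j$;
\item \emph{tight} if it is superadditive and $\gamma(i)+\gamma(j)=\gamma(t)$ implies $i+j=t$;
\item \emph{linear} if $\gamma(t)=t\gamma(1)$ for all $t$.
\end{itemize}
\end{definition}

Up to scaling of $g$, the only linear operator is the sum of Hamming distances, and it is tight. A $\GMax$ operator is never linear. It is tight if $g$ is strictly increasing, and otherwise it is not superadditive. The drastic operators are not superadditive.

We need the following postulates, stated for an arbitrary operator $\Ds$.
\begin{itemize}
\item[(IC4)] If $K_1,K_2\subseteq\mu$, then $\Ds_\mu(\{K_1,K_2\})$ meets both bases or neither.
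\item[(IC5)] $\Ds_\mu(E)\cap\Ds_\mu(E')\subseteq\Ds_\mu(E\sqcup E')$.
\item[(IC6)] If $\Ds_\mu(E)\cap\Ds_\mu(E')$ is nonempty, it contains $\Ds_\mu(E\sqcup E')$.
\item[(IC7)] $\Ds_\mu(E)\cap\nu\subseteq\Ds_{\mu\cap\nu}(E)$.
\item[(IC8)] If $\Ds_\mu(E)\cap\nu$ is nonempty, then $\Ds_{\mu\cap\nu}(E)\subseteq\Ds_\mu(E)$.
\end{itemize}
The operator $\Delta$ satisfies all of (IC0)--(IC8) \cite{KLM}. If a closed set $C\subseteq\mu$ meets $M=\Delta_\mu(E)$, the definition of the cost gives
\begin{equation}\label{eq:cut}
\Delta_\mu(\{C\})=C,\qquad
\Delta_C(E)=\Delta_\mu(E\sqcup C)=\Delta_C(E\sqcup C)=M\cap C .
\end{equation}

\section{Refined Operators}

We first restate the definitions of \cite{CPRW} in terms of models. Let $\#(X,E)$ be the number of bases of $E$ that meet $X$.

\begin{definition}
An operator $\Ds$ is a \emph{refinement} of $\Delta$ if, for all profiles $E$ and constraints $\mu,\nu$:
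\begin{itemize}
\item[(R1)] $\Ds_\mu(E)$ is a closed subset of $\Cl(\Delta_\mu(E))$, nonempty if $\Delta_\mu(E)$ is;
\item[(R2)] $\Ds_\mu(E)=\Delta_\mu(E)$ if $\Delta_\mu(E)$ is closed;
\item[(R3)] $\Ds_\mu(E)=\Ds_\nu(E)$ if $\Delta_\mu(E)=\Delta_\nu(E)$.
\end{itemize}
It is \emph{fair} if $\#(\Ds_\mu(E),E)=1$ implies $\#(\Delta_\mu(E),E)=1$.
\end{definition}

The following facts hold in every fragment \cite[Propositions 3, 6, 7 and 10]{CPRW}. All refinements satisfy (IC0)--(IC3). Fair refinements exist, and they satisfy (IC4). Some refinement satisfies both (IC5) and (IC7).

We add three refinements. Fix a linear order on interpretations that extends inclusion. The word ``first'' refers to this order.

\begin{definition}\label{def:new}
Let $M=\Delta_\mu(E)$ with $E=\{K_1,\dots,K_n\}$. Each operator below returns $M$ if $M$ is closed. Otherwise it returns the following subset of $M$.
\begin{enumerate}
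\item $\Delta^\sigma$ returns $\sigma(M)$. Call $\{i:w\in K_i\}$ the \emph{support} of $w$. If some element of $M$ has a support of size other than $1$, then $\sigma(M)$ consists of the first such element. If not, $\sigma(M)$ consists of the first element of $M$ and, if there is one, the first element of $M$ with a different support.
\item $\Delta^\tau$ returns $\tau(M)$. If $n=2$, fix a pair $(x,y)\in K_1\times K_2$ of least Hamming distance, depending only on $E$, and let $G=\Cl(\{x,y\})$. If $n\ne2$, let $G=\emptyset$. Then $\tau(M)=M\cap G$ if this set is nonempty and closed. Otherwise $\tau(M)$ consists of the first element of $M\cap G$, or of $M$ if $M\cap G=\emptyset$.
\item $\Delta^\rho$ returns $\rho(M)$. If $M$ is a sublattice, $\rho(M)=\{w\in M: M\cap 2^w\text{ is closed}\}$. Otherwise $\rho(M)$ consists of the first element of $M$.
\end{enumerate}
\end{definition}

\begin{example}
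Take Krom, the drastic distance, $\mu=\{\emptyset,a,b,c\}$ and the two bases with model sets $\{a\}$ and $\{b,c\}$. Then $M=\{a,b,c\}$ is not closed. Returning its closure $\mu$ violates (IC7) for $\nu=\{\emptyset,a\}$. Returning one element of $M$ violates (IC4). With the order $a,b,c$, the operator $\Delta^\sigma$ returns the two models $a$ and $b$.
\end{example}

For lattice type we use a standard submodularity argument \cite{Topkis}. Its counterpart for conjunctions of literals appears in \cite[Lemma 6 and Theorem 8]{HMW}.

\begin{lemma}\label{lem:sub}
If $\mu$ and all $K\in E$ are sublattices, the minimizers of $D(w)=\sum_{K\in E}h(w,K)$ in $\mu$ form a sublattice.
\end{lemma}
\begin{proof}
The inequality $h(u\cap v,x\cap y)+h(u\cup v,x\cup y)\le h(u,x)+h(v,y)$ holds in each coordinate. Choose $x,y\in K$ nearest to $u,v$ and sum over $K$. This gives $D(u\cap v)+D(u\cup v)\le D(u)+D(v)$. So if $u$ and $v$ are minimizers, $u\cap v$ and $u\cup v$ are too.
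\end{proof}

\begin{proposition}\label{prop:ref}
The operator $\Delta^\sigma$ is a refinement in fragments of pair type, and in $\Leq$ if $\Delta$ is linear. The operator $\Delta^\tau$ is a refinement in every fragment. The operator $\Delta^\rho$ is a refinement in fragments of lattice type.
\end{proposition}
\begin{proof}
Each result depends only on $M$ and $E$, and is a nonempty subset of $M$ if $M\neq\emptyset$. For $\rho$, note that the first element of $M$ always belongs to $\rho(M)$. It remains to check that the results are closed.

This is clear for $\tau$. The set $\sigma(M)$ has at most two elements, which suffices for pair type. In $\Leq$ with $\Delta$ linear, $M$ is a sublattice by Lemma~\ref{lem:sub}. Its first element is then included in all the others, so $\sigma(M)$ is a cube.

For $\rho$, the only case to check is a sublattice $M$ in $\Leq$. Let $x$ be its least element, and let $x\cup A_1,\dots,x\cup A_r$, with $A_i\cap x=\emptyset$, be the minimal elements of $M\setminus\{x\}$. The $A_i$ are pairwise disjoint and generate a cube $Q\subseteq M$. Let $w\in Q$ and $u\in M\cap2^w$. By minimality, $u\cap(x\cup A_i)$ is $x$ or $x\cup A_i$, so $u\in Q$. Hence $M\cap 2^w=Q\cap2^w$ is closed. Conversely, let $w\in M$ and let $M\cap2^w$ be a cube. Its minimal elements above $x$ are among the $x\cup A_i$, so $w\in Q$. Thus $\rho(M)=Q$.
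\end{proof}

\section{IC Postulates}

Write $\F$ for fairness and $i$ for (IC$i$). A subset of $\{\F,4,5,6,7,8\}$ is \emph{achievable} if a single refinement of $\Delta$ has all the properties in it.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Fragment & Operator & Maximal achievable sets\\\hline
pair type & any & $\{\F,4,7\}$, $\{5,7\}$\\
Horn type & superadditive & $\{\F,4\}$, $\{4,7\}$, $\{5,7\}$\\
Horn or lattice type & not superadditive & $\{\F,4\}$, $\{5,7\}$\\
lattice type & tight, not linear & $\{\F,4\}$, $\{4,5,7\}$\\
$\Leq$ & linear & $\{\F,4,7\}$, $\{4,5,7\}$\\
$\Limp$ & linear & $\{\F,4,5,6,7,8\}$
\end{tabular}
\caption{What a refinement can satisfy over a sufficiently large alphabet.}\label{tab}
\end{table}

\begin{theorem}\label{thm:main}
Let $\Delta\in\{\Delta^{d,\Sigma},\Delta^{d,\GMax}\}$ with $d$ a counting distance. There is a number $n_0$, depending only on $\Delta$, such that the following holds for $|\U|\ge n_0$ and every proper characterizable fragment.
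\begin{enumerate}
\item In each case listed in Table~\ref{tab}, the achievable sets are exactly the subsets of those shown.
\item The only unlisted case is a superadditive, non-tight sum operator in $\Limp$ or $\Leq$. There $\{\F,4\}$, $\{4,7\}$ and $\{5,7\}$ are achievable, and every achievable set is contained in $\{\F,4\}$ or $\{4,5,7\}$.
\end{enumerate}
\end{theorem}

We begin with the positive results. We then give the obstructions to combining fairness or (IC4) with (IC5) and (IC7), and finish with (IC6) and (IC8).

\subsection*{Keeping (IC4) together with (IC5) or (IC7)}

Suppose a refinement repairs a non-closed $M$ by selecting a subset $\theta(M)$, where $\theta$ may depend on $E$. It satisfies (IC7) provided that
\begin{equation}\label{eq:her}
\theta(M)\cap\nu\subseteq\theta(M\cap\nu)\quad\text{for every closed $\nu$ meeting $M$.}
\end{equation}
Indeed, let $w\in\Ds_\mu(E)\cap\nu$. Then $\Delta_{\mu\cap\nu}(E)=M\cap\nu$ contains $w$. If this set is closed, it is returned unchanged. If not, $M$ is not closed either, and \eqref{eq:her} applies. Condition \eqref{eq:her} is Chernoff's condition on choice functions \cite{Chernoff}.

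\begin{proposition}\label{prop:F7}
In fragments of pair type, and in $\Leq$ if $\Delta$ is linear, $\Delta^\sigma$ is fair and satisfies (IC7).
\end{proposition}
\begin{proof}
If $\sigma(M)$ meets exactly one base, then by construction all elements of $M$ have the same one-element support. So $\#(M,E)=1$, which proves fairness.

Let $w\in\sigma(M)$ and $w\in M'\subseteq M$. If $w$ is the first element of $M$ with support size other than $1$, it is also the first such element of $M'$. Otherwise all supports in $M$ have size $1$, and the predecessors of $w$ in $M$, if any, share one support that differs from that of $w$. So in $M'$ the element $w$ is either first, or first with a support different from that of the first element. Thus $w\in\sigma(M')$, and \eqref{eq:her} holds.
\end{proof}

\begin{proposition}\label{prop:47}
If $\Delta$ is superadditive, $\Delta^\tau$ satisfies (IC4) and (IC7) in every fragment.
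\end{proposition}
\begin{proof}
Let $w\in\tau(M)\cap\nu$. If $M\cap G$ is nonempty and closed, then $M\cap\nu\cap G$ is closed and contains $w$. Otherwise $w$ is first in $M\cap\nu\cap G$, or that set is empty and $w$ is first in $M\cap\nu$. In each case $w\in\tau(M\cap\nu)$, which gives (IC7).

For (IC4), let $K_1,K_2\subseteq\mu$, let $(x,y)$ be the chosen pair, and put $t=h(x,y)$. We may assume that $M$ meets $K_1\cup K_2$. Every element of $K_1\cup K_2$ costs at least $\gamma(t)$, and $x$ costs exactly that. So the minimum cost is $\gamma(t)$. Each $w\in G\subseteq\mu\cap[x,y]$ costs at most $\gamma(h(w,x))+\gamma(h(w,y))\le\gamma(t)$. Hence $G\subseteq M$, and the refined result contains $x$ and $y$.
\end{proof}

\begin{proposition}\label{prop:457}
If $\Delta$ is tight, $\Delta^\rho$ satisfies (IC4), (IC5) and (IC7) in fragments of lattice type.
\end{proposition}
\begin{proof}
Since $\rho(M)=M$ for closed $M$, the operator always returns $\rho(M)$. We claim that $\rho(M)\cap\rho(M')\subseteq\rho(M\cap M')$. If both sets are sublattices, this holds because intersections of closed sets are closed. Otherwise a common element is first in $M$ or in $M'$, hence first in $M\cap M'$. As $\Delta$ satisfies (IC5)--(IC8), the claim gives (IC5) and, with $M'=\nu$, (IC7).

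For (IC4), let $K_1,K_2\subseteq\mu$ have Hamming distance $t$, and assume that $M$ meets $K_1\cup K_2$. As above, the minimum cost is $\gamma(t)$. Put $D(w)=h(w,K_1)+h(w,K_2)$, so that $D\ge t$. For $w\in\mu$, superadditivity shows that $D(w)=t$ implies $w\in M$, and tightness gives the converse. By Lemma~\ref{lem:sub}, $M$ is a sublattice.

Let $x$ be its least element, and let $u\in K_1$ and $v\in K_2$ be nearest to $x$. From $t\le h(u,v)\le D(x)=t$ we get $x\in[u,v]$ and $\mu\cap[u,v]\subseteq M$. In particular $u\in M$, so $x\subseteq u$. Since $[x,u]\subseteq[u,v]$, we have $M\cap2^u=\mu\cap[x,u]$, which is closed. Thus $u\in\rho(M)$, and likewise $v\in\rho(M)$.
\end{proof}

\subsection*{Obstructions to (IC5) and (IC7)}

\emph{From here on, $\U$ is sufficiently large in terms of $\Delta$.} Each proof uses a number of atoms that does not depend on the fragment.

\begin{lemma}\label{lem:inside}
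If a refinement satisfies (IC5) or (IC7), then $\Ds_\mu(E)\subseteq\Delta_\mu(E)$ for all $\mu$ and $E$.
\end{lemma}
\begin{proof}
Let $w\in\Ds_\mu(E)$, choose $v\in M=\Delta_\mu(E)$ with $h(v,w)$ least, and put $C=\mu\cap[v,w]$. This closed set contains $w$, and $M\cap C=\{v\}$. By \eqref{eq:cut} and (R2), $\Ds_\mu(\{C\})=C$ and $\Ds_\mu(E\sqcup C)=\Ds_C(E)=\{v\}$. Either postulate now gives $w=v$.
\end{proof}

\begin{proposition}\label{prop:easy}
Let $\Ds$ be a refinement satisfying (IC5) or (IC7).
\begin{enumerate}
\item In Horn or lattice type, if $\Delta$ is not superadditive, then $\Ds$ violates (IC4).
\item In Horn type, and in lattice type if $\Delta$ is not linear, $\Ds$ is not fair.
\item In $\Leq$, if $\Delta$ is linear and $\Ds$ satisfies (IC5), then $\Ds$ is not fair.
\end{enumerate}
\end{proposition}
\begin{proof}
In these fragments two incomparable interpretations do not form a closed set. By Lemma~\ref{lem:inside}, $\Ds$ reduces such a result to one of its two elements.

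(1) Choose disjoint nonempty $x,y$ with $\gamma(|x|+|y|)<\gamma(|x|)+\gamma(|y|)$. For the bases $\{x\}$, $\{y\}$ and $\mu=\{\emptyset,x,y,x\cup y\}$, the result of $\Delta$ is $\{x,y\}$. So (IC4) fails.

(2) It suffices to find an instance whose result is $\{a,b\}$, where $a$ and $b$ each lie in exactly one base and these two bases differ. For Horn type, the example of \cite{CPRW} does this: take the bases $\{a,ab\}$ and $\{b,ab\}$ and $\mu=\{\emptyset,a,b\}$.

For lattice type we may assume, by (1), that $\Delta$ is superadditive. Let $s$ be least with $\eta=\gamma(s+2)-2\gamma(s+1)+\gamma(s)\ne0$. Then $\gamma$ is linear up to $s+1$, so $\eta=\gamma(s+2)-\gamma(s+1)-\gamma(1)>0$. Let $Z$ be a set of $s$ atoms other than $a,b$, and let $\mu=\{\emptyset,a,b,ab\}$. Take the one-model bases $\{a\}$ and $\{b\}$ once, and $\{Z\}$ and $\{ab\cup Z\}$ twice. Then $a$ and $b$ have equal cost, as do $\emptyset$ and $ab$, and
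\[
c_E(a)-c_E(\emptyset)=\gamma(2)-2\gamma(1)-2\eta\in\{-\eta,-2\eta\}.
\]
This is the required instance.

(3) Let $\mu=\{\emptyset,a,b,ab\}$, and let $E$ have the bases $\{e,abe\}$ and $\{ae\}$. In units of $\gamma(1)$ the four costs are $3,3,5,3$. So $M=\Delta_\mu(E)=\{\emptyset,a,ab\}$, and $M$ meets no base. For $v\in M$, let $N_v$ have the two one-model bases $\{v\}$ and $\{abe\setminus v\}$. Its cost is constant on $\mu$, so $\Ds_\mu(N_v)=\mu$. Adding $N_v$ to a profile therefore leaves the result of $\Delta$ unchanged and, by (IC5), removes nothing from the result of $\Ds$.

Write $M=\{u,v,w\}$ with $u\in\Ds_\mu(E)$. Exactly two bases of $E\sqcup N_u\sqcup N_v$ meet $M$, namely $\{u\}$ and $\{v\}$. The refined result contains $u$, so fairness would make it contain $v$. The same holds for $w$. By Lemma~\ref{lem:inside} we would get $\Ds_\mu(E\sqcup N_u\sqcup N_v\sqcup N_w)=M$, which is not a cube.
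\end{proof}

To show that (IC4) alone conflicts with (IC5), we pool the results of all profiles that have the same cost. For a nonempty closed set $C$ and a function $\varphi$ on $C$, define
\[
S(C,\varphi)=\bigcup\{\Ds_C(E): E\text{ induces }\varphi\text{ on }C\}.
\]
Call $\varphi$ \emph{reversible} on $C$ if each of $\varphi$ and $-\varphi$ is induced on $C$ by some profile.

\begin{lemma}\label{lem:pool}
Let $\Ds$ be a refinement satisfying (IC5), and let $\varphi$ be reversible on $C$.
\begin{enumerate}
\item $S(C,\varphi)$ is a nonempty closed set of minimizers of $\varphi$ in $C$.
\item If $C\subseteq\mu$ and $E$ induces $\varphi$ on $C$, then $\Ds_\mu(E)\cap C\subseteq S(C,\varphi)$.
\item If $C'\subseteq C$ is nonempty and closed, then $S(C,\varphi)\cap C'\subseteq S(C',\varphi)$.
\end{enumerate}
Moreover, in pair type every function induced by a profile is reversible.
\end{lemma}
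\begin{proof}
(1) Let $E$ and $E'$ induce $\varphi$, and let $N$ induce $-\varphi$. The cost of $E'\sqcup N$ is constant on $C$, so $\Ds_C(E'\sqcup N)=C$. By (IC5), $\Ds_C(E\sqcup E'\sqcup N)$ contains $\Ds_C(E)$, and by symmetry it contains $\Ds_C(E')$. The profile $E\sqcup E'\sqcup N$ again induces $\varphi$. So the finitely many sets in the union form a directed family, and the union is one of them. Now apply Lemma~\ref{lem:inside}.

(2) Let $w\in\Ds_\mu(E)\cap C$. By Lemma~\ref{lem:inside}, $C$ meets $\Delta_\mu(E)$. By (IC5), \eqref{eq:cut} and (R3),
$w\in\Ds_\mu(E\sqcup C)=\Ds_C(E\sqcup C)$. The profile $E\sqcup C$ induces $\varphi$ on $C$.

(3) Apply (2) to $C'\subseteq C$ and to each profile inducing $\varphi$ on $C$.

For the last claim, let $K\oplus z$ arise from $K$ by flipping the atoms of $z$. The sum $\sum_{z\subseteq\U}\gamma(h(w,K\oplus z))$ does not depend on $w$. So the bases $K\oplus z$ with $K\in E$ and $z\neq\emptyset$ induce $-c_E$.
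\end{proof}

\begin{proposition}\label{prop:aff}
In the affine and width-two affine fragments, no refinement satisfies both (IC4) and (IC5).
\end{proposition}
\begin{proof}
Suppose one does. Let $C=[\emptyset,abc]$ and $H=C\setminus\{\emptyset,abc\}$. The set $H$ splits into the pairs $\{a,bc\}$, $\{b,ac\}$ and $\{c,ab\}$. For each such pair $P$, both $P$ and $H\setminus P$ are closed. For example, $H\setminus\{c,ab\}$ is defined in $C$ by $a\oplus b$.

The three profiles $\{P,H\setminus P\}$ have the same cost $\varphi$, namely $\gamma(1)$ on $H$ and $2\gamma(1)$ at $\emptyset$ and $abc$. By (IC4) and Lemma~\ref{lem:pool}, $S(C,\varphi)$ is an affine subset of $H$ that meets all three pairs. It is therefore a plane. But the planes avoiding $\emptyset$ and $abc$ are $a\oplus b$, $a\oplus c$ and $b\oplus c$, and each misses one pair.
\end{proof}

The proofs for Horn type and for Krom share a construction. Consider the following cycle of adjacent interpretations, indexed modulo $8$:
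\[
(w_0,\dots,w_7)=(ab,\ abc,\ bc,\ bcd,\ cd,\ acd,\ ad,\ abd).
\]
For $i\in\mathbb Z_4$ put
\[
P_i=\{w_i,w_{i+4}\},\qquad m_i=w_i\cap w_{i+4},\qquad B_i=P_i\cup\{m_i\},
\]
and let $Q_i$ be the closure of $P_i\cup P_{i+1}$ under $\cap$. The table lists the eight elements of $Q_0$ and their cost $\varphi$ for the profile $\{B_0,B_1\}$.
\[
\begin{array}{c|c|c|c|c|c}
 & ab,\ cd & abc,\ acd & m_0=\emptyset & m_1=ac & a,\ c\\\hline
h(\cdot,B_0)&0&1&0&2&1\\
h(\cdot,B_1)&1&0&2&0&1\\\hline
\varphi&\gamma(1)&\gamma(1)&\gamma(2)&\gamma(2)&2\gamma(1)
\end{array}
\]
The symmetries of the square $abcd$ permute the four unordered pairs $\{B_i,B_{i+1}\}$ transitively. So on each $Q_i$ the profile $\{B_i,B_{i+1}\}$ has cost $\gamma(1)$ on $P_i\cup P_{i+1}$, cost $\gamma(2)$ at $m_i$ and $m_{i+1}$, and cost $2\gamma(1)$ at the other two points. We denote this cost by $\varphi$ for all $i$.

Call $w_j$ and $w_{j+1}$ \emph{partners}. This defines a bijection from $P_i$ to $P_{i+1}$, with two properties.
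\begin{itemize}
\item[(P1)] Two distinct elements of $P_i\cup P_{i+1}$ have their intersection in $P_i\cup P_{i+1}$ only if they are partners.
\item[(P2)] Composing the four bijections exchanges the two elements of $P_0$.
\end{itemize}

\begin{proposition}\label{prop:horn}
In fragments of Horn type, no refinement satisfies both (IC4) and (IC5).
\end{proposition}
\begin{proof}
Suppose $\Ds$ does. By Proposition~\ref{prop:easy}(1), $\Delta$ is superadditive, so $\gamma(2)>\gamma(1)$. For given $i$, choose atoms $p\in w_i\setminus m_i$ and $q\in w_{i+4}\setminus m_i$. The set $B_i$ is closed, being the intersection of a cube with $\neg p\lor\neg q$.

Let $E_i=\{B_i,B_{i+1}\}$ and $\mu=2^\U$. Interpretations outside both bases cost at least $2\gamma(1)$, so $\Delta_\mu(E_i)=P_i\cup P_{i+1}$. By Lemma~\ref{lem:inside}, (IC4) and (P1), $\Ds_\mu(E_i)$ is a pair of partners.

Both $E_{i-1}$ and $E_i$ induce $\varphi$ on $B_i$. For a fifth atom $e$, the profile $\{\neg p\land e,\ \neg q\land e\}$ has cost $\gamma(1)+\gamma(2)$ on $P_i$ and $2\gamma(1)$ at $m_i$. So it induces $-\varphi$ on $B_i$. By Lemma~\ref{lem:pool}(1), $S(B_i,\varphi)$ is a nonempty closed subset of $P_i$, hence a single point $x_i$. By Lemma~\ref{lem:pool}(2), $\Ds_\mu(E_i)=\{x_i,x_{i+1}\}$. Thus $x_i$ and $x_{i+1}$ are partners for all $i\in\mathbb Z_4$, contradicting (P2).
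\end{proof}

In Krom the pairs $P_i$ are closed, so a refinement need not choose between their elements. It must do so, however, if it also keeps a third point on other atoms. We track these choices by a parity count in the style of Sperner's lemma, and then compare two copies of the cycle.

\begin{proposition}\label{prop:krom}
In the Krom fragment, no refinement satisfies both (IC4) and (IC5).
\end{proposition}
\begin{proof}
Suppose $\Ds$ does. First let $\gamma(2)=\gamma(1)$, and put $M=\{a,b,c\}$ and $C=M\cup\{\emptyset\}$. The three profiles $\{\{v\},M\setminus\{v\}\}$, $v\in M$, have the same cost $\psi$, namely $\gamma(1)$ on $M$ and $2\gamma(1)$ at $\emptyset$. By Lemma~\ref{lem:inside} and (IC4), the refined result for $v$ contains $v$. So $S(C,\psi)=M$, which is not closed, contradicting Lemma~\ref{lem:pool}. From now on let $\gamma(2)>\gamma(1)$.

\smallskip\noindent\emph{Step 1: gadgets.}
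A \emph{gadget} is a tuple $\Gamma=(a,b,c,d,e)$ of distinct atoms. Its points $w_j,m_i$, its sets $P_i,B_i,Q_i$ and its function $\varphi$ are those above, with the atom $e$ added to every interpretation. An \emph{outside point} is a nonempty set of atoms not in $\Gamma$. Its distance from each point of $Q_i$ is at least $2$.

The sets $B_i$ and $Q_i$ are closed under both intersection and majority. For instance, $Q_0$ is defined by literals together with $b\to a$, $d\to c$ and $\neg b\lor\neg d$. If two sets with both closure properties use disjoint sets of atoms, their union is closed under majority. This is because the majority of $x,y,z$ is $x\cap y$ when $z$ is disjoint from $x$ and $y$. Hence all bases and constraints below are closed.

We use two configurations.
\begin{itemize}
\item[(a)] Let $z,z'$ be adjacent outside points. Put $Y=\{z\}$, $Y'=\{z'\}$ and $C=Q_i\cup\{z,z'\}$, and set $\varphi(z)=\varphi(z')=\gamma(1)$.
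\item[(b)] Let $\Gamma'$ be a gadget disjoint from $\Gamma$, with sets $P'_j,B'_j,Q'_j$. Put $Y=B'_j$, $Y'=B'_{j+1}$ and $C=Q_i\cup Q'_j$, and let $\varphi$ be given on each part by its own gadget.
\end{itemize}
In either case both profiles
\[
\{B_i\cup Y,\ B_{i+1}\cup Y'\}\qquad\text{and}\qquad\{B_i\cup Y',\ B_{i+1}\cup Y\}
\]
have cost $\varphi$ on $C$. Indeed, each point of $C$ is within distance $2$ of the portion of each base lying in its own part, while the other part is at distance at least $2$. So $\varphi$ is reversible on $C$ and on its nonempty closed subsets. We abbreviate $S(\cdot,\varphi)$ to $S(\cdot)$, and we call a use of Lemma~\ref{lem:pool}(3) \emph{restriction}.

For each of the two profiles, every minimizer of $\varphi$ lies in a base. By (IC4), $S(C)$ therefore meets all four displayed bases. So it cannot miss one of $B_i,B_{i+1}$ and also one of $Y,Y'$. Since it consists of minimizers, we obtain:
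\begin{equation}\label{eq:dich}
S(C)\text{ meets both $P_i$ and $P_{i+1}$, or it meets both $Y$ and $Y'$.}
\end{equation}

\smallskip\noindent\emph{Step 2: labels.}
Fix a gadget and an outside point $z$, with $\varphi(z)=\gamma(1)$. Define
\[
A_i(z)=S(B_i\cup\{z\})\subseteq P_i\cup\{z\},\qquad
T_i(z)=S(Q_i\cup\{z\})\subseteq P_i\cup P_{i+1}\cup\{z\}.
\]
Lemma~\ref{lem:pool} applies to these sets by (a), since $z$ is adjacent to some outside point.

If $z\in A_i(z)$, then $A_i(z)$ contains at most one element of $P_i$, as otherwise it would contain the majority $m_i$. In this case let the \emph{label} $x_i(z)$ be that element, or $w_i$ (with $0\le i\le3$) if there is none. If $z\notin A_i(z)$, the label is undefined. Put
\begin{align*}
I(z)&=\{i\in\mathbb Z_4: z\in T_i(z)\},\\
J(z)&=\{i\in I(z): x_i(z)\text{ and }x_{i+1}(z)\text{ are not partners}\}.
\end{align*}
For $i\in I(z)$ both labels are defined, by restriction. We have two facts.
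\begin{itemize}
\item[(L1)] If $I(z)=\mathbb Z_4$, then $|J(z)|$ is odd.
\item[(L2)] If $T_i(z)$ meets both $P_i$ and $P_{i+1}$, then $i\notin J(z)$.
\end{itemize}
The first follows from (P2). For the second, assume that $T_i(z)$ contains $z$, some $x\in P_i$ and some $y\in P_{i+1}$. It then contains their majority $x\cap y$, so $x$ and $y$ are partners by (P1). By restriction, $x=x_i(z)$ and $y=x_{i+1}(z)$.

\smallskip\noindent\emph{Step 3: the parity of $|J(z)|$ does not depend on $z$.}
Any two outside points are joined by a path of adjacent outside points through their union. So let $z,z'$ be adjacent. Put $\delta_i=1$ if $x_i(z)$ and $x_i(z')$ are both defined and differ, and $\delta_i=0$ otherwise. We claim that for every $i$,
\begin{equation}\label{eq:par}
\mathbf 1_{i\in J(z)}+\mathbf 1_{i\in J(z')}+\delta_i+\delta_{i+1}\equiv0\pmod 2 .
\end{equation}
Apply \eqref{eq:dich} to $C=Q_i\cup\{z,z'\}$.

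If $z,z'\in S(C)$, then $i\in I(z)\cap I(z')$ by restriction. Identify each element of $P_i$ with its partner in $P_{i+1}$. The left side of \eqref{eq:par} then counts the changes in the cyclic two-valued sequence $x_i(z),x_{i+1}(z),x_{i+1}(z'),x_i(z')$, so it is even.

Otherwise $S(C)$ meets $P_i$ and $P_{i+1}$. The first two terms vanish by restriction and (L2). An element of $S(C)\cap P_i$ lies in $A_i(z)$ and in $A_i(z')$, so it equals each of $x_i(z),x_i(z')$ that is defined. Hence $\delta_i=0$, and likewise $\delta_{i+1}=0$.

Summing \eqref{eq:par} over $i\in\mathbb Z_4$ gives $|J(z)|\equiv|J(z')|\pmod2$.

\smallskip\noindent\emph{Step 4: two gadgets.}
Order the atoms, and read each set of five atoms as a gadget in increasing order. Colour each set of eight atoms by two pairs $(I(z),J(z))$. The first pair is computed with the first five atoms as the gadget and the last three as $z$. The second is computed with the last five as the gadget and the first three as $z$.

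There are at most $16^4$ colours. By Ramsey's theorem \cite{Ramsey}, if $|\U|$ exceeds an absolute constant, there are eleven atoms whose eight-element subsets all have the same colour. Among these atoms, $(I(z),J(z))$ has a fixed value $(I^+,J^+)$ whenever a three-atom $z$ follows the gadget. It has a fixed value $(I^-,J^-)$ whenever a three-atom $z$ precedes the gadget. Step~3, applied to the gadget on the middle five atoms, gives $|J^+|\equiv|J^-|\pmod 2$.

Let $\Gamma$ use the first five of the eleven atoms and $\Gamma'$ the next five. For $i,j\in\mathbb Z_4$ consider $C=Q_i\cup Q'_j$, and suppose that $S(C)$ meets $P_i$ and $P_{i+1}$. One of these two pairs consists of three-atom sets, so $S(C)$ contains a three-atom point $x$ from it. Restriction to $Q'_j\cup\{x\}$ gives $j\in I^-$. Next take any three-atom $z\in P'_j\cup P'_{j+1}$. Restriction to $Q_i\cup\{z\}$ and (L2) give $i\notin J^+$. Note that $\varphi(x)=\varphi(z)=\gamma(1)$, as Step~2 requires. The other alternative in \eqref{eq:dich} is symmetric. Thus, for all $i$ and $j$,
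\begin{equation}\label{eq:final}
(j\in I^-\text{ and }i\notin J^+)\quad\text{or}\quad(i\in I^+\text{ and }j\notin J^-).
\end{equation}
It follows that $I^+=\mathbb Z_4$ or $I^-=\mathbb Z_4$. By (L1), one of $|J^+|$ and $|J^-|$ is odd, and so both are. Choosing $i\in J^+$ and $j\in J^-$ contradicts \eqref{eq:final}.
\end{proof}

Since fairness implies (IC4), Propositions~\ref{prop:F7} and~\ref{prop:krom} answer both parts of the question in \cite{CPRW}.

\subsection*{Postulates (IC6) and (IC8)}

We first show that profiles can simulate quadratic costs, in the manner of the gadgets used for soft constraints \cite{CCJK}. Atoms are read as variables with values $0$ and $1$.

\begin{lemma}\label{lem:quad}
Assume that $\Delta$ is not linear or that the fragment is not of lattice type. Let $V$ be a set of five atoms. There is an $\varepsilon>0$ such that, for every integer polynomial $q$ of degree at most two in these atoms, some profile induces $\varepsilon q$ on $2^V$.
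\end{lemma}
\begin{proof}
Induced functions can be added, and $2ab=a+b-(a\oplus b)$. So it suffices to find $\eta\neq0$ such that all the functions $\pm\eta a$ and $\pm\eta(a\oplus b)$ are induced. We then take $\varepsilon=2|\eta|$.

If $\Delta$ is not linear, choose $s$ with $\eta=\gamma(s+2)-2\gamma(s+1)+\gamma(s)\ne0$. Let $\zeta$ be the conjunction of $s$ atoms outside $V$. On $2^V$, the profile $\{a\land b\land\zeta,\ \neg a\land\neg b\land\zeta\}$ has cost $\gamma(s)+\gamma(s+2)$ if $a=b$, and $2\gamma(s+1)$ otherwise. So it induces $-\eta(a\oplus b)$. Negating $b$ gives $\eta(a\oplus b)$. Taking for $b$ a further atom outside $V$ gives $\pm\eta a$.

If $\Delta$ is linear, put $\eta=\gamma(1)$. Literals induce $\pm\eta a$, and $a\leftrightarrow b$ induces $\eta(a\oplus b)$. In pair type the base $a\oplus b$ induces $-\eta(a\oplus b)$. In Horn type the same function is induced by two copies of $\neg a\lor\neg b$ together with the literals $a$ and $b$.
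\end{proof}

\begin{proposition}\label{prop:68}
Unless the fragment is $\Limp$ and $\Delta$ is linear, every refinement violates both (IC6) and (IC8).
\end{proposition}
\begin{proof}
Suppose $\Ds$ satisfies one of the two postulates. Write $M=\Delta_\mu(E)$ and $R=\Ds_\mu(E)$. Then
\begin{equation}\label{eq:spread}
\text{if $w\in R$, $v\in M$ and $C=\{v,w\}$ is closed, then $v\in R$.}
\end{equation}
Indeed, $M\cap C$ is closed. By \eqref{eq:cut} and (R2), $v$ belongs to $\Ds_\mu(E\sqcup C)$ and to $\Ds_C(E)$. Postulate (IC6) puts the first of these sets inside $R$, and (IC8) puts the second inside $R$.

\smallskip\noindent\emph{Case 1: Lemma~\ref{lem:quad} applies.}
Let $V=\{a,b,c,e,f\}$ and $H=[\emptyset,abc]\setminus\{\emptyset,abc\}$. The set $H$ is closed under none of $\cap$, $\cup$, majority and $x\oplus y\oplus z$, so it is not closed. Suppose $M=H$. Then $R$ is a nonempty subset of $[\emptyset,abc]$. Every point of this interval is adjacent to a point of $H$, and $H$ is connected under adjacency. So \eqref{eq:spread} gives $H\subseteq R$. Being closed, $R$ also contains $\emptyset$ or $abc$.

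Put $n=a+b+c$ and $q=(n-1)(n-2)$. For (IC6), take $\mu=[\emptyset,abc]$, and let $E$ and $E'$ induce $\varepsilon q$ and $-\varepsilon q$. Then $M=H$, and $\Ds_\mu(E')=\{\emptyset,abc\}$ meets $R$. But $\Ds_\mu(E\sqcup E')=\mu$, which violates (IC6).

For (IC8), take $\mu=2^V$ and let $E$ induce $\varepsilon\,(q+en+f(3-n))$. Again $M=H$. The interpretations $\emptyset$ and $e$ have equal cost, as do $abc$ and $abcf$. One of the closed sets $\{\emptyset,e\}$ and $\{abc,abcf\}$ meets $R$; call it $\nu$. Then $\Ds_\nu(E)=\nu\not\subseteq R$, which violates (IC8).

\smallskip\noindent\emph{Case 2: the fragment is $\Leq$ and $\Delta$ is linear.}
Take $\mu=[\emptyset,abc]$ and the profile of formulas
\[
E=\{a\leftrightarrow b,\ a\leftrightarrow c,\ b\leftrightarrow c,\ a,\ a,\ \neg b,\ \neg c\}.
\]
In units of $\gamma(1)$ its cost is $2+2(b+c)(1-a)+(b\oplus c)$. So $M=\{\emptyset,a,abc\}$ and $\Cl(M)=M\cup\{bc\}$. Every pair containing $\emptyset$ is closed. Hence \eqref{eq:spread} gives first $\emptyset\in R$ and then $M\subseteq R$. Thus $R=\Cl(M)$.

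The costs of $bc$, $b$ and $abc$ are $6$, $5$ and $2$. For $\nu=\{b,bc\}$ we get $\Ds_\nu(E)=\{b\}\not\subseteq R$, which violates (IC8). Let $E'$ consist of one base, with the single model $bc$. Then $R\cap\Ds_\mu(E')=\{bc\}$. For $E\sqcup E'$, the cost of $abc$ is $3$ and all other costs are at least $4$. So $\Ds_\mu(E\sqcup E')=\{abc\}$, which violates (IC6).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In $\Limp$ with $\Delta$ linear, all results of $\Delta$ are closed by Lemma~\ref{lem:sub}. So $\Delta$ is its own refinement and has all six properties.

In every other case, Proposition~\ref{prop:68} excludes $6$ and $8$. By \cite{CPRW}, the sets $\{\F,4\}$ and $\{5,7\}$ are achievable, and $\F$ implies $4$. The remaining combinations are decided as follows.
\begin{itemize}
\item In pair type, Proposition~\ref{prop:F7} gives $\{\F,4,7\}$. Propositions~\ref{prop:aff} and~\ref{prop:krom} exclude $\{4,5\}$.
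\item In Horn or lattice type with $\Delta$ not superadditive, Proposition~\ref{prop:easy}(1) excludes $\{4,5\}$ and $\{4,7\}$.
\item In Horn type with $\Delta$ superadditive, Proposition~\ref{prop:47} gives $\{4,7\}$. Propositions~\ref{prop:easy}(2) and~\ref{prop:horn} exclude $\{\F,7\}$ and $\{4,5\}$.
\item In lattice type with $\Delta$ superadditive and not linear, Proposition~\ref{prop:easy}(2) excludes $\{\F,5\}$ and $\{\F,7\}$. Proposition~\ref{prop:47} gives $\{4,7\}$, and Proposition~\ref{prop:457} gives $\{4,5,7\}$ if $\Delta$ is tight.
\item In $\Leq$ with $\Delta$ linear, Propositions~\ref{prop:F7} and~\ref{prop:457} give $\{\F,4,7\}$ and $\{4,5,7\}$. Proposition~\ref{prop:easy}(3) excludes $\{\F,5\}$.\qedhere
\end{itemize}
\end{proof}

\section{Conclusion}

For $\Sigma$ and $\GMax$ operators based on counting distances, and over large alphabets, we have determined what refinement can preserve in Horn, Krom, affine and all but two of the other proper characterizable fragments. In these fragments (IC6) and (IC8) are lost, and one has to choose between (IC4) and (IC5). Postulate (IC7) can always accompany (IC5). It can accompany (IC4) exactly when the fragment has pair type or the operator is superadditive, and it can accompany fairness exactly when the fragment has pair type.

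In $\Limp$ and $\Leq$ the classification is complete for all $\GMax$ operators and for the Hamming and drastic sums, among others. We have not decided whether $\{4,5\}$ and $\{4,5,7\}$ are achievable there for superadditive sum operators that are not tight, such as the sum of squared Hamming distances. It would also be useful to know the least alphabet size for which Proposition~\ref{prop:krom} holds, since the bound obtained from Ramsey's theorem is very large.

\begin{thebibliography}{99}

\bibitem{Chernoff} H.~Chernoff. Rational selection of decision functions. \emph{Econometrica} 22, 1954.

\bibitem{CCJK} D.~Cohen, M.~Cooper, P.~Jeavons and A.~Krokhin. The complexity of soft constraint satisfaction. \emph{Artificial Intelligence} 170, 2006.

\bibitem{CKZ} N.~Creignou, P.~Kolaitis and B.~Zanuttini. Structure identification of Boolean relations and plain bases for co-clones. \emph{Journal of Computer and System Sciences} 74, 2008.

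\bibitem{CKP} N.~Creignou, R.~Ktari and O.~Papini. Belief update within propositional fragments. \emph{Journal of Artificial Intelligence Research} 61:807--834, 2018.

\bibitem{CPPW} N.~Creignou, O.~Papini, R.~Pichler and S.~Woltran. Belief revision within fragments of propositional logic. \emph{Journal of Computer and System Sciences} 80, 2014.

\bibitem{CPRW} N.~Creignou, O.~Papini, S.~R\"ummele and S.~Woltran. Belief merging within fragments of propositional logic. arXiv:1404.6445, 2014. Journal version: \emph{ACM Transactions on Computational Logic} 17(3), 2016.

\bibitem{HMW} A.~Haret, J.-G.~Mailly and S.~Woltran. Distributing knowledge into simple bases. arXiv:1603.09511, 2016.

\bibitem{HRW} A.~Haret, S.~R\"ummele and S.~Woltran. Merging in the Horn fragment. In \emph{Proc.\ IJCAI 2015}, 3041--3047. Journal version: \emph{ACM Transactions on Computational Logic} 18(1), 2017.

\bibitem{KLM} S.~Konieczny, J.~Lang and P.~Marquis. DA$^2$ merging operators. \emph{Artificial Intelligence} 157, 2004.

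\bibitem{KP} S.~Konieczny and R.~Pino P\'erez. Merging information under constraints: a logical framework. \emph{Journal of Logic and Computation} 12, 2002.

\bibitem{Post} E.~Post. \emph{The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press, 1941.

\bibitem{Ramsey} F.~P.~Ramsey. On a problem of formal logic. \emph{Proceedings of the London Mathematical Society} 30, 1930.

\bibitem{Topkis} D.~M.~Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research} 26, 1978.

\end{thebibliography}
\end{document}
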